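# Layout Meets Scratchpad: Approximation Schemes for Joint Layout Selection, Scheduling, and Spilling at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a tensor layout depends on decisions that a compiler makes later: the order of the operators, which tensors stay on chip, and which are reloaded or recomputed. Eisenhofer, Jia, Kroening, and Pupyrev solve layout selection exactly on dataflow graphs of bounded treewidth, under an additive objective that omits these decisions. We show that no objective of that form can track the resulting cost within a constant factor.

We then optimize all of these decisions together. Assume that treewidth, operator arity, and the number of layouts per tensor are bounded. Assume also that loads and stores cost in proportion to size, and that conversions and recomputations cost at least that much, up to a constant. In almost-linear time we compute a sequential plan costing at most $1+\varepsilon$ times the optimum for a scratchpad of size $S$. It uses space $(1+\varepsilon)S$ plus room for a constant number of tensors. Fan-out, reloads, and recomputations are unlimited. The extra tensors cannot be dropped unless $\mathrm P=\mathrm{NP}$. If every step touches little data and pays for that data, no extra space is needed.

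The method also gives a $(1+\varepsilon)$-approximation for Hong and Kung's red–blue pebble game, in which recomputation is free, at bounded treewidth and in-degree. Here the space is $(1+\varepsilon)S$ plus room for $O(\log n)$ values.

## 1 Introduction

An accelerator computes out of a small software-managed scratchpad, backed by a large device memory. Its compiler chooses tensor layouts, orders the operators, and moves data between the two memories. These choices are usually made in separate passes.

Eisenhofer et al. [8] formalize the first pass as *Layout Selection*, which minimizes a sum of operator and conversion costs. They solve it exactly at bounded treewidth, and report treewidth at most 8 throughout their benchmark suite. Yet their optimal layouts can run slowly: ResNet-50 takes 63.9 million cycles, against 20.9 million under hand-written rules. They trace the gap to memory transfers introduced by later passes, and leave open how to obtain an objective accurate enough to optimize.

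This paper makes operator order, spilling, and recomputation part of the problem, and shows that small treewidth still suffices.

### 1.1 Layout Selection with a Finite Scratchpad

Suppose that a forward pass produces three activations, which a backward pass reads in reverse order. Each has a compact layout of size 1 and a padded layout of size 2, and the scratchpad has size 5. Any two activations can be padded without a spill, but all three cannot. No operator sees all three, so no operator's cost table can record this interaction.

Small treewidth does not obviously help. The capacity couples distant parts of the graph. Moreover, a tensor with many consumers may be loaded many times, and each load may serve consumers on both sides of a separator. The two sides must therefore agree on an arbitrarily long history of loads.

### 1.2 Our Contributions

We overcome the second difficulty by cutting the graph according to where an optimal plan spends its cost. Each region receives a cost that is large compared with flushing the scratchpad, but still $O(S)$. The regions can then run separately at little extra cost. Within a region, the frequently recreated tensors have small total size and can stay on chip. A reordering argument then handles the capacity.

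All of our algorithms assume bounded treewidth, arity, and number of layouts. Our contributions are the following.

1. An almost-linear-time scheme for joint layout selection, scheduling, spilling, and recomputation under proportional costs. It loses a factor $1+\varepsilon$ in cost and space, and needs room for a constant number of further tensors (Theorem 3). It needs no extra space when each step has a small footprint and costs at least that footprint (Corollary 4).
2. A scheme for red–blue pebbling with free, unlimited recomputation, which needs room for $O(\log n)$ further tensors (Theorem 5).
3. Proofs that additive layout objectives cannot model the joint cost (Proposition 1), and that a scheme using only space $(1+\varepsilon)S$ would imply $\mathrm P=\mathrm{NP}$ (Theorem 2).

## 2 A Mathematical Formulation of Scheduled Layout Selection

**Graphs and copies.** As in [8], a program is a directed acyclic graph of $n$ operators. Each reads at most $\Delta$ tensors and produces one. A tensor has at most $k$ layouts.

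In each layout, a tensor can have a *device copy* and an *on-chip copy*. An on-chip copy has a given nonnegative integer size, and a device copy has size zero. The scratchpad has integer capacity $S>0$. We remove on-chip copies larger than $S$ from the instance, and write $s_{\max}$ for the largest remaining size.

**Steps.** There are three kinds of step, all with nonnegative costs.

- An *execution* runs an operator in one of its listed configurations. A configuration specifies a copy of each input, which must exist, and a copy of the output, which is created. It also specifies a cost and a nonnegative integer workspace.
- A *move* creates one copy of a tensor from another existing copy. Its cost depends on the two copies, and infinite cost forbids it. A *load* or *store* is a move onto or off the chip that keeps the layout.
- A *discard* removes an on-chip copy at no cost.

Creating a copy that already exists is allowed and changes nothing.

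**Plans.** Each operator is declared *one-shot* or *repeatable*. A *plan* is a legal sequence of steps that starts with no copies and ends with an empty scratchpad. It executes every operator at least once, and every one-shot operator exactly once.

The *usage* during a step is its workspace plus the total size of the on-chip copies, including any being created or discarded. The *peak* of a plan is its largest usage.

> **Problem (Scheduled Layout Selection).** Find a plan of minimum total cost among those with peak at most $S$.

We denote this minimum by $\mathrm{OPT}$ and assume that it is finite.

**Proportional costs.** An instance is *$\kappa$-proportional*, for $\kappa\ge1$, if in some unit of cost:

- **(P1)** loading or storing an on-chip copy of size $s$ costs at most $\kappa s$;
- **(P2)** every move, and every execution of a repeatable operator, costs at least the size of the copy it creates.

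The costs of one-shot operators are unrestricted. Executions and layout conversions may be arbitrarily expensive.

### 2.1 Instantiation: Scratchpad Accelerators

In the setting of [8], a layout is a partition dimension, and its size includes padding. A configuration can describe a tiling, with its own workspace and transfer cost. It can also stream a large operand by reading the device copy. Conditions (P1) and (P2) say that no conversion or recomputation fills the scratchpad more than $\kappa$ times faster than the slowest plain transfer.

### 2.2 Instantiation: Red–Blue Pebbling

The weighted game of Hong and Kung [13] has one layout per tensor, no workspace, and loads and stores that cost the size moved. A *source* operator creates the device copy of a program input. A *sink* operator reads the device copy of a program output and creates a dummy device copy. Both are one-shot and free. Every other operator is *ordinary*: it has at least one input, and it reads and writes on chip.

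The game is 1-proportional if ordinary operators are one-shot. It is $1/c$-proportional if they are repeatable and cost $c\in(0,1]$ times their output size. In the *original game* they are repeatable and free. This violates (P2), and we treat it separately.

## 3 Theoretical Considerations

### 3.1 Computational Hardness

For an assignment $x$ of layouts to operator inputs and outputs, let $C(x)$ be the least cost of a plan of peak at most $S$ whose executions follow $x$. An objective in the form of [8] has one nonnegative term per operator, depending on that operator's layouts. Its remaining terms vanish when producers and consumers agree.

**Proposition 1.** *For every $\rho\ge1$ there is a 2-proportional instance with six operators on which no objective $F$ of this form satisfies $C(x)/\rho\le F(x)\le C(x)$ for all $x$.*

*Proof.* Take a path of one-shot operators $o_1,o_2,o_3,o_3',o_2',o_1'$, and let $o_i'$ read the output $t_i$ of $o_i$. Each $t_i$ has layouts of sizes 1 and 2, and moving it costs 2. The other tensors have one layout, size zero, and free moves. Every operator works on chip, accepts all layouts, and costs $\tau$. Let $S=5$.

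Describe an assignment without mismatches by the sizes of $t_1,t_2,t_3$. Then $C(2,2,1)=C(1,2,2)=6\tau$. A plan without moves holds all three tensors at once, so $C(2,2,2)\ge2$. No operator accesses both $t_1$ and $t_3$, so
$$F(2,2,2)\le F(2,2,1)+F(1,2,2).$$
This would give $2/\rho\le12\tau$, which fails for small $\tau$. ∎

The next result shows that the shared history of loads is a real obstacle.

**Theorem 2.** *There are constants $\varepsilon_0>0$ and $w_0$ such that finding a plan of cost at most $(1+\varepsilon_0)\mathrm{OPT}$ and peak below $2S$ is NP-hard. This holds for 1-proportional instances of treewidth at most $w_0$ with $\Delta=k=2$.*

*Proof.* A *self-matching* of a string $T$ is a sequence of pairs $(p,p')$ with $T_p=T_{p'}$ that increases strictly in both coordinates. A pair is *good* if $p=p'$. We use the synchronization strings of Haeupler and Shahrasbi [11, 12]. Over a fixed alphabet $\Sigma$, one can construct in polynomial time a string $T$ of any length in which every self-matching with $g$ good pairs has at most $(|T|-g)/3$ other pairs. In particular, adjacent letters differ.

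We reduce from vertex cover in cubic graphs, which is APX-hard [1]. Let the vertices be $1,\dots,\nu$, and take $T$ of length $2\nu$. Let $T^{(i)}$ be $T$ with a new letter $\star$ inserted after position $2i$.

For each letter in $\Sigma\cup\{\star\}$, a source creates the device copy of a tensor with one layout and on-chip size 1. Loading or storing it costs 1, and $S=1$. All operators are one-shot and free.

For each edge $\{i,j\}$, build a chain of operators with outputs of size zero. It has one operator per position of $T$, which reads that letter's tensor on chip. It has two further operators, after positions $2i$ and $2j$, which read $\star$. The chain's tensors have two layouts. Its first operator chooses one, later operators preserve it, and conversions are forbidden. The layout determines which of the two further operators reads $\star$ on chip; the other reads the device copy. Removing the sources leaves paths, so the treewidth is bounded.

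A plan of peak below 2 holds at most one letter at a time. Its loads therefore spell a word $W$ that contains $T^{(i)}$ or $T^{(j)}$ as a subsequence for every edge $\{i,j\}$. Conversely, every such word gives a plan of cost $|W|$. Hence $\mathrm{OPT}\le2\nu+\mathrm{vc}$, where $\mathrm{vc}$ is the minimum size of a vertex cover.

Given $W$, the set $U=\{i:T^{(i)}\text{ is a subsequence of }W\}$ is a vertex cover. Suppose that $W$ has $c$ stars and $|T|+e$ other letters. Let $\lambda$ and $\mu$ be the leftmost and rightmost embeddings of $T$ in $W$, and put $\mu(2\nu+1)=\infty$. Call a position $p$ *loose* if $\lambda(p)\ne\mu(p)$.

The two embeddings share at least $|T|-e$ positions of $W$, and these define a self-matching of $T$. If there are $\ell$ loose positions, it has $|T|-\ell$ good pairs. Thus $|T|-e\le|T|-\ell+\ell/3$, and so $\ell\le2e$.

Assign to each $i\in U$ a star between $\lambda(2i)$ and $\mu(2i+1)$. If some $i'>i$ receives the same star, then $2i+1$ and $2i+2$ are loose, because $\lambda$ places them before the star and $\mu$ after it. Therefore
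$$|U|\le c+\ell/2\le c+e=|W|-2\nu.$$
Since $\mathrm{vc}\ge\nu/2$, a plan of cost at most $(1+\varepsilon_0)\mathrm{OPT}$ yields a cover of size at most $(1+5\varepsilon_0)\mathrm{vc}$. ∎

### 3.2 Approximation Schemes for Scheduled Layout Selection

We are given $\varepsilon\in(0,1]$ and a tree decomposition of width $\mathrm{tw}$ of the underlying undirected graph. Put $\omega=3(\mathrm{tw}+1)(\Delta+1)$, and let $N$ be the input length. *Almost-linear time* means
$$N\cdot\exp\!\big(\mathrm{poly}(\omega,k,\kappa,1/\varepsilon)\,(\log\log n)^4\big)\;\le\; f(\omega,k,\kappa,\varepsilon)\,N^{1+o(1)}$$
arithmetic operations. All algorithms are deterministic.

**Theorem 3.** *For a $\kappa$-proportional instance, one can compute in almost-linear time a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ and peak at most $(1+\varepsilon)S+3\omega k\,s_{\max}$.*

The *footprint* of an execution or move is its workspace plus the total size of the on-chip copies that it reads or creates.

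**Corollary 4.** *Suppose also that every permitted execution and move costs at least its footprint, and has footprint at most $\varepsilon S/(256\kappa\omega k)$. Then one can compute in almost-linear time a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ and peak at most $S$.*

**Theorem 5.** *For the original weighted red–blue game, one can compute in almost-linear time a compact description of a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ and peak at most $(1+\varepsilon)S+O(\omega\log n)\,s_{\max}$. Each step of the description expands into explicit steps in time $n^{O(\log\omega)}$.*

#### 3.2.1 Pieces and Runs

**The decomposition.** In linear time, the decomposition can be made rooted and binary, with $O(n)$ nodes, depth $O(\log n)$, and width at most $3\,\mathrm{tw}+2$ [2]. Replace each operator in a bag by its output and input tensors. The bags containing a tensor remain connected, because every consumer shares a bag with the producer. Add a root with an empty bag.

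We now have bags $X_x$ of at most $\omega$ tensors and depth $D=O(\log n)$. For each tensor $t$, fix a node $\mathrm{home}(t)$ whose bag contains $t$ and all inputs of its producer.

**Pieces.** We *host* every step at a node. An execution producing $t$ is hosted at $\mathrm{home}(t)$. A move or discard of $t$ may be hosted at any node whose bag contains $t$.

Let $Q_x$ be the set of steps hosted at $x$, and $P_x$ the set hosted in the subtree of $x$. These sets are the *pieces*. They form a tree of depth at most $D+1$, in which the children of $P_x$ are $Q_x$ and the pieces $P_y$ for the children $y$ of $x$. A *run* of a piece is a maximal interval of consecutive steps belonging to it.

**Anchors.** We view a plan as acting on *objects*, each with a state that determines its size. The legality and effect of a step depend only on the objects it *touches*. For example, a copy is an object whose state says whether it exists.

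Two steps *conflict* if they touch a common object and at least one of them changes its state. A reordering is *admissible* if it preserves the order of every conflicting pair. Each step then sees the same states as before, so legality and cost are preserved.

An *anchor* of a piece is a step, inside or outside the piece, that changes an object touched both inside and outside it.

The following two tools are proved in the appendices.

**Lemma 6 (reordering).** *Suppose that a hosted plan has peak at most $S'$ and every piece has at most $b\ge1$ anchors. Let $q=\lceil\log_2(D+2)\rceil$. Some admissible reordering has peak at most $(1+4\varepsilon)S'$ and gives every piece at most*
$$K=O\big(b^2q^2(q+\log(1/\varepsilon))/\varepsilon\big)$$
*runs.*

**Lemma 7 (search).** *Suppose that some hosted plan has cost $C$, peak at most $S'$, and at most $K$ runs per piece. Given $S'$ and $K$, one can find a plan of cost at most $C$ and peak at most $(1+\varepsilon)^2S'$ in time*
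$$N\cdot\exp\big(O(K(\omega k+\log\log n+\log(1/\varepsilon)))\big).$$

An optimal plan can have arbitrarily many anchors. The main task is to find a near-optimal plan that has few.

#### 3.2.2 Cutting the Graph by Cost

Put $m=2\omega k+1$ and $V=16\kappa m^2S/\varepsilon$.

**Lemma 8 (sessions).** *Assume (P1). There are a partition of the decomposition tree into connected regions, and a hosted plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ and peak at most $S+2\omega k\,s_{\max}$, with the following properties.*

1. *The plan is a concatenation of sessions. Each starts and ends with an empty scratchpad and is hosted within one region.*
2. *Each region has at most $m$ sessions.*
3. *Apart from at most $2\omega k$ steps, the steps of a region cost at most $2V$ in total.*

*Proof.* Take an optimal plan $\pi$, and host every step that creates or discards a copy of $t$ at $\mathrm{home}(t)$. The cost of a node is the cost of the steps it hosts.

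*Regions.* Working upward, mark a node if its cost, together with that of all descendants reachable through unmarked nodes only, exceeds $V$. Marked descendants are not counted. If no node is marked, then $\mathrm{OPT}\le V$, and $\pi$ itself serves as a single session.

Otherwise at most $\mathrm{OPT}/V$ nodes are marked, since they are charged to disjoint sets. Mark all lowest common ancestors of marked nodes as well. This at most doubles their number.

The regions are the single marked nodes and the components of unmarked nodes. The tree is binary, so there are at most $8\,\mathrm{OPT}/V$ regions. An unmarked region costs at most $V$. It is adjacent to at most two marked nodes, because two below it would have their lowest common ancestor inside it.

Call a tensor *shared* if it lies in the bag of a marked node. By connectivity, the bags of a region contain at most $2\omega$ shared tensors. Every other tensor occurs in just one region.

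*Sessions.* For a shared tensor $t$ and a layout $\ell$, the *birth* of $(t,\ell)$ is the first step of $\pi$ that creates a copy of $t$ in layout $\ell$, in either memory. Delete all other steps that create or discard copies of shared tensors. The first execution of every operator survives.

For each region, cut the sequence of its surviving steps immediately after the time of each birth of a shared tensor in its bags. There are at most $2\omega k$ cuts, and the nonempty parts are its sessions. Every birth is thus the last step of its session. Order all sessions by the times of their last steps in $\pi$.

Give each session a prologue that loads:

- the region's unshared copies that are on chip in $\pi$ just before the session's first step;
- the region's shared tensors, in every layout born before that step that has an on-chip copy in the instance.

Give it an epilogue that stores and discards everything on chip. Host these added steps within the region.

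*Legality.* The unshared copies loaded by a prologue were stored by the preceding epilogue of the same region. The shared layouts it loads were born in sessions that ended earlier, and those sessions left device copies.

Within a session, the unshared on-chip copies evolve as in $\pi$, and the unshared device copies include those of $\pi$. Suppose that a step reads a shared copy. Its birth precedes the step and is a cut of the region, so it precedes the whole session. The device copy therefore exists, and the prologue has loaded the on-chip copy.

*Bounds.* Unshared copies and workspace use at most $S$. Shared copies use at most $2\omega k\,s_{\max}$. Since $s_{\max}\le S$, a prologue and an epilogue together cost at most $2\kappa mS$. The added cost is thus at most $2\kappa m^2S\le V$ per region, and at most
$$\frac{8\,\mathrm{OPT}}{V}\cdot2\kappa m^2S=\varepsilon\,\mathrm{OPT}$$
overall. The surviving steps of an unmarked region cost at most $V$, and those of a marked region are all births. This gives property 3. ∎

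*Proof of Theorem 3.* Start with the plan of Lemma 8. Call an on-chip copy *hot* in a region if the region's steps create it more than $m+2V/(\varepsilon S)$ times.

At most $m$ of these creations are one-shot executions or exceptional steps of property 3. By (P2), each of the others costs at least the size of the copy. Hence the hot copies of a region have total size at most $\varepsilon S$.

In each session, replace the discards of a hot copy by a single discard at the end. The cost is unchanged, and the peak is at most
$$S'=(1+\varepsilon)S+2\omega k\,s_{\max}.$$

Now give each region a private version of every on-chip copy. Sessions start and end with an empty scratchpad, so this affects neither legality nor usage. Take as objects the private copies and the device copies. Each changes state at most
$$r=2\big(m+2V/(\varepsilon S)\big)=O(\kappa\omega^2k^2/\varepsilon^2)$$
times.

Consider an object touched both inside and outside $P_x$ or $Q_x$. Its tensor lies in $X_x$. If the object is private, it belongs to the region of $x$, because regions are connected. There are at most $2\omega k$ such objects, so every piece has at most $b=2\omega kr$ anchors.

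Apply Lemma 6. Then merge the private versions, letting a copy exist whenever one of its versions does. This only requires deleting the discards that do not remove the last version. It increases neither usage, cost, nor the number of runs.

Lemma 7 now finds a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ and peak at most $(1+\varepsilon)^2(1+4\varepsilon)S'$. The algorithm needs only the peak bound and $K$, and never has to find the regions. Since $q=O(\log\log n)$, it runs in almost-linear time. Dividing $\varepsilon$ by a constant gives the stated bounds. ∎

#### 3.2.3 Removing the Extra Space

*Proof of Corollary 4.* Put $\theta=\varepsilon/(64\kappa)$. Theorem 3 with accuracy $\theta/4$ gives a plan of peak at most $(1+\theta)S$. Cut it into rounds, ending a round as soon as its footprints sum to at least $S/4$. The footprints in a round sum to at most $S/2$, and every round but the last costs at least $S/4$.

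A copy is *idle* in a round if it starts on chip and is neither read nor created. Move the discards of idle copies to the start of the round.

If the remaining idle copies have total size below $\theta S$, the round uses at most $\theta S+S/2\le S$. Otherwise, choose some of them with total size between $\theta S$ and $2\theta S$. Store them and keep them off chip during the round, which brings its usage down to $S$. Between rounds, perform stores and discards before reloads, so that the bound also holds there.

This costs at most $4\kappa\theta S$ per round, and nothing in the first round. The total cost is at most $(1+16\kappa\theta)(1+\theta/4)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

#### 3.2.4 Free Recomputation

When recomputation is free, cost no longer limits how often a copy changes. Instead we track which tensors could be recomputed. That set can grow only at a load.

A *lazy plan* may flag the output of an ordinary operator as *virtual*. A tensor is *available* if it is on chip or virtual. While a tensor is virtual, all inputs of its producer must remain available. Ordinary executions are replaced by three free steps: setting a flag, clearing a flag, and *materializing* an available tensor, which creates its on-chip copy. Flags take no space, and the flag of $t$ is changed only at $\mathrm{home}(t)$. Materializations are hosted like moves.

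*Proof of Theorem 5.* The compact description will be a lazy plan.

*Phases.* Apply Lemma 8, which does not need (P2), with $k=\kappa=1$. Births are now executions, so the transfers of a region have total size at most $2V$. Execute the sources of each session first, and keep only the first store of each tensor.

Cut each session into phases, ending a phase once its transfers have total size at least $\varepsilon S$. A region has at most $m+2V/(\varepsilon S)$ phases.

In each phase, postpone the discards of transferred tensors to the end. If a tensor is loaded in the phase and has a device copy at its start, load it at the start. All remaining loads are redundant, because the tensor was either preloaded, or stored in this phase and then kept. Delete them. The cost does not increase, and the peak increases by at most $\varepsilon S+s_{\max}$.

*A lazy plan with few changes.* Fix a session, and let $R$ be its current set of on-chip tensors. For a set $C$, let $Y(C)$ consist of the outputs of ordinary operators that have their home in this region and all inputs in $C$. Let $C$ be the least superset of $R$ with $Y(C)\subseteq C$.

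We represent $R$ by making $Y(C)$ virtual and keeping $C\setminus Y(C)$ on chip. Since $C=R\cup Y(C)$, these on-chip tensors all lie in $R$. Steps are simulated as follows.

- An ordinary execution leaves $C$ unchanged and is omitted. Sources and sinks are kept.
- A load of a tensor in $C$ is omitted. Otherwise we load it, set the new flags in topological order, and discard the copies no longer needed.
- At a discard, we materialize the newly needed copies, clear the obsolete flags in reverse topological order, and discard the obsolete copies.
- At a store, we materialize the tensor temporarily if necessary.

These steps respect availability and increase neither cost nor peak. In each phase, $C$ and $Y(C)$ first grow and then shrink. Each tensor therefore changes state $O(1)$ times per phase.

Take one object for each region and tensor, recording that region's private copy and flag, together with the device copies. Let a flag step also touch the region's objects for the inputs of the producer. An admissible reordering then preserves the sequence of states of each input while the flag is set, so it preserves the availability requirement.

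As in Theorem 3, each piece has $\mathrm{poly}(\omega,1/\varepsilon)$ anchors. Apply Lemma 6 and merge the private copies, which can only increase availability. Lemma 7 also holds for lazy plans (Appendix B). After rescaling $\varepsilon$, it finds a lazy plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ and peak at most $(1+\varepsilon)S+O(\omega)s_{\max}$.

*Expansion.* We expand a materialization by separator recursion, following Kumar et al. [16]. Let $U$ be the set of virtual tensors not on chip. For $t\in U$, let $U(t)$ consist of $t$ and the tensors with a path to $t$ inside $U$.

The procedure $\mathrm{Get}(x,t)$ assumes that the topmost bag of $t$ is in the subtree of $x$, and that the members of $U(t)$ in bags above $x$ are on chip. It computes, in topological order, the members of $U(t)$ whose topmost bag is $x$.

A missing input of such a tensor shares a bag with it. By the assumption and the topological order, that input has its topmost bag in the subtree of a child of $x$, and the assumption holds for the call at that child. We obtain the input by this call and discard it after use. Finally, we obtain $t$ by one more call if necessary, and discard the other tensors computed.

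Each active call holds at most $\omega+\Delta+1\le2\omega$ tensors and makes at most $\omega\Delta+1$ calls. A call at the root thus uses $O(\omega\log n)s_{\max}$ extra space, $n^{O(\log\omega)}$ time, and no transfers. ∎

## 4 Threats to Validity

**The machine model.** Costs add over sequential steps, so overlap between engines is not modeled. The capacity bounds total size and ignores fragmentation. Tiling enters only through the listed configurations, and the graph is fixed, so fusion is not optimized.

**The cost assumptions.** Theorem 3 needs (P1) and (P2). Theorem 5 drops (P2), but only for the original single-layout game. We do not treat arbitrary transfer costs, or recomputation costs that are positive but arbitrarily small relative to size.

**Practicality.** The dependence on the parameters is very large. The results establish approximability, and the algorithms have not been implemented.

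## 5 Related Work

**Layout selection.** Our starting point is [8], which identifies both the small treewidth of ML graphs and the influence of later passes. Its dynamic program records which layouts of a tensor are requested. With a finite scratchpad, one must also know when each copy exists.

**Red–blue pebbling.** Hong and Kung [13] cut a computation into time intervals of cost $S$ to prove lower bounds. Lemma 8 uses the same scale, but cuts the graph. On general graphs, the game with recomputation is PSPACE-complete [6]. Papp and Wattenhofer [21] prove hardness for several variants, including a factor-2 barrier for the one-shot game under the Unique Games Conjecture.

Carpenter et al. [5] approximate the one-shot game on general graphs, losing $O(\log^{3/2}n)$ in both cost and space. Marchal et al. [19] study transfer minimization for weighted task trees. We know of no earlier approximation scheme for transfer cost at bounded treewidth.

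**Memory scheduling at small treewidth.** The closest algorithm is that of Fomin, Koryabkin, and Sheludko [10]. It minimizes work exactly under a memory budget, with the treewidth, the budget, and caps on recomputation all as parameters. Our running time has neither of the last two as a parameter. Kumar et al. [16] obtain logarithmic memory through recomputation, without approximating the optimum for a given capacity. Jin et al. [14] show that minimizing weighted peak memory is NP-hard even on out-trees.

**Techniques.** The exchange rule in Appendix A is Johnson's [15]. Merging segments that violate such a rule is classical [18, 20], and is related to typical sequences [3]. The pattern of ancestor jumps is that of Fenwick trees [7]. Closing marked nodes under lowest common ancestors is standard in protrusion decompositions [9]. Geometric rounding on a balanced decomposition follows Lampis [17].

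## 6 Conclusions

An additive layout objective cannot express the effect of a finite scratchpad. At bounded treewidth, arity, and number of layouts, and under proportional costs, a compiler can instead optimize layouts, order, spills, and recomputation together, within a factor $1+\varepsilon$ and with slightly more space.

**Future directions.** It remains open whether proportionality can be removed, and whether the logarithmic term in Theorem 5 is necessary. It would also be useful to combine these schemes with address assignment [4] and with concurrent engines.

## A Proof of Lemma 6

We divide each piece into blocks, pad the blocks so that they have few distinct heights, and gather blocks of equal padded height.

**Segments.** The *level* between two steps is the total size of the objects. For a nonempty sequence $A$ of steps, let $u_A$ be its peak minus its starting level, and $d_A$ its peak minus its final level. Both are nonnegative and independent of the starting level. With $z_A=u_A-d_A$, we have
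$$u_{AB}=\max(u_A,\;z_A+u_B).$$

Sizes are integers, so adding a sufficiently small positive constant to $u$ for every step makes every $z_A$ nonzero. It only raises peaks. Let $M$ be $S'$ plus the total amount added, chosen so that $(1+3\varepsilon)M\le(1+4\varepsilon)S'$. It suffices to achieve peak $(1+3\varepsilon)M$.

Call $A$ *falling* if $z_A<0$ and *rising* otherwise. Its *height* is $h(A)=\min(u_A,d_A)$. Its *key* is $(0,h(A))$ if it is falling and $(1,-h(A))$ if it is rising. Keys are compared lexicographically.

**Exchange rule.** *If $\mathrm{key}(B)\le\mathrm{key}(A)$, then $u_{BA}\le u_{AB}$, strictly if the keys differ. Also $h(AB)\ge\max(h(A),h(B))$, with equality if both are falling or both are rising.*

If both are falling, then $u_B\le u_A$. Hence $u_{AB}=u_A$ and $u_{BA}=\max(u_B,z_B+u_A)$, which gives the claims. The case of two rising segments follows by reversing time.

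In the remaining case, $A$ is rising and $B$ is falling. Each term in the formula for $u_{BA}$ is then smaller than a term in the formula for $u_{AB}$. Moreover, $u_{AB}$ exceeds both $d_A$ and $u_B$, and by reversal so does $d_{AB}$. This proves the rule.

**The reference order.** Choose an admissible order whose list of step usages, sorted decreasingly, is lexicographically least. Its peak is at most $M$ and its levels are nonnegative, so all its segments have height at most $M$. By the exchange rule:

> (∗) If a segment $A$ immediately precedes a segment $B$, and no step of $A$ conflicts with a step of $B$, then $\mathrm{key}(A)\le\mathrm{key}(B)$.

**Anchors.** Write $Z_v$ for the anchors of a piece $v$. The definition gives three facts.

- **(A1)** A conflicting pair with exactly one step in $v$ has a step in $Z_v$.
- **(A2)** If $v\subseteq a$, then $Z_a\cap v\subseteq Z_v$.
- **(A3)** If $v\subseteq a$, then $Z_v\setminus a\subseteq Z_a$. If $v\cap a=\emptyset$, then $Z_v\cap a\subseteq Z_a$.

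**Blocks.** Working upward, partition each piece $v$ into intervals of the reference order, called *$v$-blocks*. Begin with the blocks of its children, or with single steps at a leaf. By (A2), the anchors of $v$ that lie in $v$ are single-step blocks. As long as there are adjacent non-anchor blocks $A,B$ in $v$, in that order, with $\mathrm{key}(B)<\mathrm{key}(A)$, merge them.

By (∗), every merge joins conflicting blocks, so each block is connected under conflicts. The blocks have three properties.

**(B1)** *If $a$ is an ancestor of $v$, each $v$-block lies in an $a$-block of at least the same height.* This follows from the exchange rule.

**(B2)** *In an interval containing no anchor of $v$, the falling $v$-blocks precede the rising ones.* Indeed, let $A,B$ be consecutive $v$-blocks there. If they are adjacent, their keys are in order because merging has stopped. Otherwise the gap between them conflicts with neither, by (A1). Two applications of (∗) give $\mathrm{key}(A)\le\mathrm{key}(B)$.

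**(B3)** *If $a$ is an ancestor of $v$, an $a$-block that meets $v$ and avoids $Z_v$ is a $v$-block.* Otherwise, consider the first merge after the construction of $v$ that produces a block $AB$ meeting $v$ and avoiding $Z_v$. By connectivity and (A1), it lies within $v$. Its parts $A$ and $B$ are therefore non-anchor $v$-blocks, and they would already have been merged at $v$.

**Padding.** Put $\eta=\varepsilon/q$ and $\delta=\varepsilon M/2^q$. Let $\langle y\rangle$ denote $y$ rounded up to the set
$$\{0\}\cup\{\delta(1+\eta/2)^j:j\ge0\}.$$
Then $y\le\langle y\rangle\le(1+\eta/2)y+\delta$. On $[0,2M]$, this rounding takes $G=O(q(q+\log(1/\varepsilon))/\varepsilon)$ values.

We give each $v$-block $B$ a padded height $H_v(B)=h(B)+\sigma_v(B)$. At the root, choose $\sigma\in[2\varepsilon M,3\varepsilon M)$ so that $H$ is a multiple of $\varepsilon M$.

Now let $v$ have depth $j\ge1$ in the tree of pieces, so that $j<2^q$. Let $2^i$ be the largest power of two dividing $j$. The *jump* from $v$ leads to its ancestor $a$ at depth $j-2^i$. For a $v$-block $B$ inside an $a$-block $A$, put $g=h(A)-h(B)\ge0$ and
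$$H_v(B)=H_a(A)-(2^i-1)\delta-\langle(1+i\eta)g\rangle.$$
Since $i\eta\le1$, the padding lost along the jump satisfies
$$i\eta g+(2^i-1)\delta\;\le\;\sigma_a(A)-\sigma_v(B)\;\le\;(i+1)\eta g+2^i\delta. \tag{1}$$

*Padding is nonnegative.* Along the jumps from $v$ to the root, the values $g$ sum to at most $M$, and the lengths $2^i$ sum to $j$. The total loss is at most $q\eta M+2^q\delta=2\varepsilon M$.

*Padding does not increase from parent to child.* Let $p$ be the parent of $v$, and let $B'$ be the $p$-block containing $B$. The jumps from $p$ reach $a$ using the exponents $0,1,\dots,i-1$. By (1) and (B1),
$$\sigma_a(A)-\sigma_p(B')\le i\eta\big(h(A)-h(B')\big)+(2^i-1)\delta\le\sigma_a(A)-\sigma_v(B).$$

*There are few padded heights.* If $A$ avoids $Z_v$, then $g=0$ by (B3), and $H_v(B)$ is a fixed shift of a value of $H_a$. At most $b$ blocks $A$ meet $Z_v$, and each contributes at most $G$ values. There are at most $q$ jumps to the root, so $H_v$ takes at most $J=O(1/\varepsilon)+qbG$ values.

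**Gathering.** Process the pieces from the root downward. Maintain a set of *current* pieces that partitions the steps, initially just the root. Treat each block of a current piece as a single step, with $u$ and $d$ both increased by its padding. We maintain four invariants.

1. The order is admissible, and each current block is contiguous and in its original internal order.
2. The padded peak is at most $(1+3\varepsilon)M$.
3. For each unprocessed piece $v$, the steps of $v\cup Z_v$ are in reference order.
4. Each processed piece has at most $K=b+2J(b+1)$ runs.

They hold initially. To process a current piece $v$, let each of its non-anchor blocks be a *group*. Suppose that consecutive groups $A,B$ have no anchor of $v$ between them, and that their padded keys satisfy $\mathrm{key}(B)\le\mathrm{key}(A)$. By (B2) and invariant 3, both are falling or both are rising.

The gap $C$ between them consists of blocks of other current pieces, and by (A1) it conflicts with neither. Suppose it is nonempty. If $\mathrm{key}(C)\le\mathrm{key}(A)$, move $A$ past $C$. Otherwise $\mathrm{key}(B)<\mathrm{key}(C)$, and we move $B$ before $C$. By the exchange rule, the padded peak does not increase.

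Now merge $A$ and $B$ into one group. Its padded height is that of $A$ or of $B$, so it is still a value of $H_v$.

These moves preserve invariant 1. Each reversed pair consists of a step in $v$ and a step outside $v$, neither in $Z_v$. Every other unprocessed piece is contained in $v$ or disjoint from it, so (A3) gives invariant 3. A processed piece contains both groups or neither. Moving one group next to the other therefore cannot increase its number of runs.

When no merge remains, the keys increase strictly within each of the at most $b+1$ intervals delimited by the anchors. Each interval holds at most $2J$ groups, so $v$ has at most $K$ runs.

If $v$ is not a leaf, replace it by its children among the current pieces. Their blocks refine those of $v$ and have no more padding, so invariant 2 persists.

At the end, every piece has at most $K$ runs. Padding is nonnegative, so the true peak is at most $(1+3\varepsilon)M$. ∎

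## B Proof of Lemma 7

First raise every positive size and workspace to at least $\beta=\varepsilon S'/(nk+1)$. This adds at most $\varepsilon S'$ to any usage.

**DP table.** The *state* of a tensor records its existing copies and whether its producer has been executed. There are at most $2^{2k+1}$ states. A state is *finished* if the producer has been executed and no copy is on chip.

For a piece $P_x$ or $Q_x$, the *boundary* is $X_x$. The *inner* tensors are the other tensors in the bags of its nodes. Only steps of the piece touch them.

A *fragment* is a list of at most $K$ runs of steps hosted in the piece, together with the boundary states at the start of each run. The inner tensors start with no copies and unexecuted producers, keep their states between runs, and end finished. Every step must be legal under these states.

The *signature* of a fragment records, for each run:

- the boundary states at its start and end;
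- the total size of the inner copies at its end;
- its largest usage, counting inner copies, boundary copies, and workspace.

We store upper bounds on these numbers from the set $\{0\}\cup\{\beta(1+\gamma)^j:j\ge0\}$, where $\gamma=\varepsilon/(2(D+2))$. We reject bounds above $(1+\varepsilon)^2S'$. This leaves $O(D\varepsilon^{-1}\log(2nk/\varepsilon))$ values. For each rounded signature, keep the cheapest fragment found.

**Inductive computation.** A piece $Q_x$ has no inner tensors, so its runs can be optimized separately. Each is a shortest path between two joint states of $X_x$, using steps that may be hosted at $x$ and that respect the usage bound.

For $P_x$, choose a table entry for each of its at most three child pieces. Let $X$ be the union of their boundaries. It has at most $3\omega$ tensors, and by connectivity none of them is inner to a child. Enumerate an interleaving of the children's runs, a grouping of consecutive runs into at most $K$ parent runs, and the states of $X$ before and after each child run. Accept a choice if:

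1. during a child run, the states of that child's boundary agree with its signature, and the rest of $X$ is unchanged;
2. between child runs nothing changes, except that $X_x$ may change between parent runs;
3. the tensors of $X\setminus X_x$ start in the initial state and end finished.

The cost is the sum of the children's costs. The usage bound for a child run is the sum of its recorded usage, the inner sizes at which the other children are paused, and the sizes of the tensors of $X$ outside its boundary. The bound for a parent run is the maximum over its child runs. The parent's inner size is the sum of the children's inner sizes and the sizes of $X\setminus X_x$. Round these numbers up.

**Correctness.** The three conditions say exactly that the child fragments combine into a parent fragment. By induction, every entry describes a fragment whose true numbers are at most the recorded ones. The root bag is empty, so a root entry is a plan of peak at most $(1+\varepsilon)^2S'$.

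Conversely, restrict the assumed plan to each piece. All numbers are combined by sums and maxima of nonnegative terms. By induction, a piece $j$ levels above its deepest leaf has an entry with the same boundary states as this restriction, no greater cost, and numbers larger by a factor at most $(1+\gamma)^{j+1}$. Since $(1+\gamma)^{D+2}\le1+\varepsilon$, these entries are not rejected. The cheapest root entry thus costs at most $C$, and backtracking recovers its plan.

**Runtime.** At each of the $O(n)$ nodes, the number of choices is $\exp(O(K(\omega k+\log\log n+\log(1/\varepsilon))))$. Each operator's configurations are examined only at the home of its output. This gives the stated bound.

**Lazy plans.** Include the virtual flag in a tensor's state. While $t$ is virtual, say that $Q_{\mathrm{home}(t)}$, and every piece containing it, *holds* the inputs of the producer of $t$. Extend each signature by two kinds of sets: the boundary tensors that become unavailable during each run, and those held during each pause.

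At a leaf, setting a flag requires available inputs, and steps that make one of the leaf's held tensors unavailable are forbidden. The shortest-path state also records which tensors have become unavailable so far. When combining children, reject a choice if a run of one child makes unavailable a tensor held by another. The parent's sets are unions of the children's sets, restricted to its boundary.

Suppose that a step makes a held tensor unavailable. If the step and the hold belong to the same leaf, that leaf detects it. Otherwise, the tensor is on the boundary of both relevant children of their lowest common piece, which detects it. Valid lazy plans pass all these tests. The signatures grow by $O(K\omega)$ bits, so the time bound is unchanged. ∎
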